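\documentclass[onecolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A critical number of walkers in metadynamics with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bussi, Laio and Parrinello found that the stationary error of overdamped
metadynamics is independent of the number $N$ of walkers. We prove that this
cannot be extended to Langevin walkers of any positive mass. For fixed smooth
hills with positive Fourier coefficients on a periodic domain, the
time-averaged square error, in a norm that controls two derivatives, grows at
least as $N^{2/3}$. In one dimension, with hills and free energy cut off at a
sufficiently high wave number, the ordinary mean square error grows at least
as $N$. For small hills and strong friction $\gamma$ the converged bias loses
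stability at $N_c=\gamma/g_{\max}$, where $g_{\max}$ is the largest Fourier
coefficient of the deposition rate. At fixed $N/N_c>1$ the square error, in
the first norm, exceeds the overdamped prediction by a factor at least of
order $N/\log N$. At fixed $N/N_c<1$, for runs started at convergence and with
$N\to\infty$ taken first, the variance of the leading mode is enhanced by the
factor $1/(1-N/N_c)$.
\end{abstract}

\maketitle

Free energy calculations increasingly rely on running many replicas of a system
at once. Metadynamics \cite{LP} is well suited to this. It estimates the free
energy of a few collective variables (CVs) from a bias made of hills left along
the trajectory, and any number of walkers can contribute to the same bias.
Raiteri \emph{et al.}\ \cite{Raiteri} reported that the error is unaffected by
the number of walkers, so that the method scales linearly.

Bussi, Laio and Parrinello \cite{BLP} explained this observation. They modeled
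the CVs by overdamped Langevin dynamics and found a Gaussian stationary law for
the error, the same for every $N$. They regarded the overdamped model as
quantitatively representative of real systems, and noted that their Markovian
formulation also covers dynamics with inertia. The overdamped theory for one
walker has since been made rigorous. Invariance of the Gaussian law was proved
in Ref.~\cite{BCG}, and exponential convergence for kernels with finitely many
modes in Ref.~\cite{BG}, with rates in Ref.~\cite{Lorler}. Jourdain, Leli\`evre
and Zitt \cite{JLZ} studied the systematic error caused by hidden variables.
Badanin and Rogacheva \cite{BR} treated Gaussian hills in the limit of
instantaneous equilibration. We know of no earlier result on how the error
depends on $N$ when the CVs have a mass.

Here we show that inertia, however small, destroys the independence of $N$.
Heuristically, a massive walker responds to the bias with a delay $1/\gamma$.
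It does not yet feel the hills that the others have just deposited, and this
acts as an attraction between walkers. When they are numerous enough they bunch
together and make the bias oscillate. The mechanism resembles the instability
of the free-electron laser \cite{BPN} and of recoil lasing with friction
\cite{Robb}.

Linear instability alone does not bound the error of a long run. The usual
nonlinear instability arguments for kinetic equations \cite{GS,HN} follow
specially prepared data for a short time, and we have no formula for a
stationary law. We instead compare two runs whose noises are almost
indistinguishable, and show that they cannot both stay near convergence. This
works from every state of the $N$ walkers, so it gives lower bounds for
arbitrarily long runs.

We take the CVs on the torus $(\mathbb R/2\pi\mathbb Z)^d$; reflecting walls are
treated at the end. The temperature is the unit of energy, and the unit of time
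is chosen to make the mass equal to one. The walkers $i=1,\dots,N$ obey
\begin{subequations}\label{model}
\begin{align}
&ds_i=v_i\,dt,\qquad
dv_i=-\nabla\epsilon(s_i;t)\,dt-\gamma v_i\,dt+\sqrt{2\gamma}\,dW_i,\\
&\epsilon(s;t)=F(s)+\sum_{i=1}^N\int_0^t g\big(s-s_i(t')\big)\,dt',
\end{align}
\end{subequations}
with independent Wiener processes $W_i$. The error $\epsilon$ is the sum of the
free energy $F$ and the bias. Additive constants are dropped, so all Fourier
series, such as $g(s)=\sum_kg_ke^{ik\cdot s}$, run over
$k\in\mathbb Z^d\setminus\{0\}$. We write $k^2=|k|^2$ and use the norms
\begin{equation}
\|\epsilon\|_2^2=\sum_k|\epsilon_k|^2,\qquad
\|\epsilon\|=\sum_kk^2|\epsilon_k|.
\end{equation}
The first is the mean square error. The second bounds $\epsilon$, its gradient
and its Hessian. They are equivalent when only finitely many modes are present.

We assume that $g_k=g_{-k}\ge0$ decays faster than any power, that
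$\|F\|<\infty$, and that $F_k=0$ whenever $g_k=0$. Since $\|\epsilon\|$ grows at
most linearly in time, Eq.~\eqref{model} has a unique global solution. The
initial positions are arbitrary, and $\E|v_i(0)|^2$ is bounded by a fixed
constant. Angular brackets denote the average over walkers, and
\[
\E_TX=\frac1T\int_0^T\E X(t)\,dt .
\]
In the three theorems below, the positive constants $c$ and $C$ never depend on
$N$, $T$, $F$ or the initial positions.

The diffusion coefficient is $D=1/\gamma$. The prediction of Ref.~\cite{BLP},
written for the torus, is therefore
\begin{equation}\label{overdamped}
\E|\epsilon_k|^2=\frac{\gamma g_k}{k^2},\qquad\text{whence}\qquad
\E\|\epsilon\|^2\le\gamma\Big(\sum_k|k|\sqrt{g_k}\Big)^2,
\end{equation}
for every $N$. We test it in two regimes. In one the hills are fixed. In the
other they are small, and the total deposition rate is fixed:
\begin{equation}\label{small}
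\kappa_k\equiv Ng_k=\theta\gamma G_k,\qquad \max_kG_k=1,
\end{equation}
with $\theta$ and the shape $G$ independent of $N$. Thus $\theta=N/N_c$, where
$N_c=\gamma/\max_kg_k$.

We begin with small hills and with the response of the converged state. Define
\begin{equation}
r_\gamma(t)=\frac{1-e^{-\gamma t}}{\gamma},\qquad
\Gamma_k(t)=\exp\Big(-k^2\int_0^tr_\gamma\Big),\qquad H_k=r_\gamma\Gamma_k .
\end{equation}
A unit impulse displaces a walker by $r_\gamma(t)\le t$. The displacement of a
free walker in equilibrium is Gaussian, with characteristic function
$\Gamma_k(t)$. Note that $k^2H_k=-\dot\Gamma_k$ is a probability density on
$(0,\infty)$. As derived below, mode $k$ is governed by the dispersion function
\begin{equation}\label{dispersion}
\Delta_k(z)=z+\kappa_kk^2\hat H_k(z),
\end{equation}
where the hat is the Laplace transform in time.

\medskip\noindent\textbf{Lemma 1.}
\emph{Let $b=|k|/\gamma$. If $0<\kappa_k<\gamma(1+b)^{-2}$, then $\Delta_k$ has
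no zero with $\re z\ge0$. If $\kappa_k>\gamma(1+b)^4$, it has a zero with
$\re z>0$.}\medskip

To prove this we use a recursion of the kind familiar from the Kramers equation
\cite{Risken}. Drop the index $k$ and put
$I_n=\int_0^\infty r_\gamma^n\,\Gamma e^{-zt}dt$ for $\re z\ge0$. Since
$\dot r_\gamma=1-\gamma r_\gamma$, integration by parts gives
\[
zI_0=1-k^2I_1,\qquad (z+n\gamma)I_n=nI_{n-1}-k^2I_{n+1}\quad(n\ge1).
\]
Multiply the $n$th equation by $|k|^{2n}\bar I_n/n!$, take real parts and sum
over $n\ge2$. The sums converge because $|I_n|\le\gamma^{-n}I_0(0)$, and the
right side telescopes. Keeping only $n=2$ on the left, we get
$\gamma|I_2|^2\le\re(I_1\bar I_2)$. If $I_1$ vanished, so would $I_2$ and $I_0$,
contrary to the first equation. Hence $M=k^2I_2/I_1$ is well defined, with
$\re M\ge0$ and $|M|\le k^2/\gamma$. The first two equations now give
\begin{equation}\label{PQ}
\hat\Gamma=\frac{z+\gamma+M}{P},\qquad \Delta=\frac QP,\qquad
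P=z(z+\gamma+M)+k^2,\qquad Q=zP+\kappa k^2 .
\end{equation}

If $Q(i\nu)=0$ for a real $\nu$, then $\nu\ne0$,
$\kappa=(\gamma+\re M)\nu^2/k^2$ and $\nu-k^2/\nu=-\im M$. The last relation
places $|\nu|/|k|$ between $(1+b)^{-1}$ and $1+b$. Consequently
$\gamma(1+b)^{-2}\le\kappa\le\gamma(1+b)^4$. All zeros with $\re z\ge0$ satisfy
$|z|\le\kappa$. By the argument principle their number is therefore constant in
$\kappa$ on each side of this interval. It is zero for small $\kappa$, since
$\re\hat H>0$ near the origin. It is positive for large $\kappa$, since
$Q\big((\kappa k^2)^{1/3}z\big)/(\kappa k^2)\to z^3+1$ locally uniformly in
$\re z>0$. This proves the lemma.

At strong friction the threshold of mode $k$ is thus $Ng_k=\gamma$. Its approach
is visible as a correction to Eq.~\eqref{overdamped}.

\medskip\noindent\textbf{Theorem 1.}
\emph{Assume Eq.~\eqref{small} with $0<\theta<1$. Start from $\epsilon=0$, with
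independent uniform positions and Maxwellian velocities. If $G_k>0$, then}
\begin{equation}\label{below}
\lim_{\gamma\to\infty}\lim_{t\to\infty}\lim_{N\to\infty}
\frac{\E|\epsilon_k(t)|^2}{\gamma g_k/k^2}=\frac1{1-\theta G_k}.
\end{equation}

The first limit is a standard mean-field fluctuation calculation \cite{BH}. Let
$s_i^0$ be free walkers with the same initial data and noise, and let
$\zeta_k=\langle e^{-ik\cdot s^0}\rangle$. Then
\[
s_i(t)-s_i^0(t)=-\int_0^tr_\gamma(t-t')\nabla\epsilon(s_i(t');t')\,dt',\qquad
|\dot\epsilon_l|\le\kappa_l\big(|\zeta_l|+|l|\max_i|s_i-s_i^0|\big).
\]
On a bounded time interval, Gronwall's inequality shows that
$\max_i|s_i-s_i^0|=O(N^{-1/2})$ and $\epsilon_l=O(|l|\kappa_lN^{-1/2})$ in $L^4$.
By independence,
$\langle e^{-ik\cdot s^0(t)+il\cdot s^0(t')}\rangle
=\delta_{kl}\Gamma_k(t-t')+O(N^{-1/2})$ in $L^4$. Expanding
$\dot\epsilon_k=\kappa_k\langle e^{-ik\cdot s}\rangle$ to first order in
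$s-s^0$, we obtain
\[
\dot\epsilon_k+\kappa_kk^2H_k*\epsilon_k=\kappa_k\zeta_k+O(1/N)
\quad\text{in }L^2,
\]
where $*$ is convolution in time. Hence
$\epsilon_k=\kappa_k\Phi*\zeta_k+O(1/N)$, with $\hat\Phi=1/\Delta_k$.

For large $\gamma$, Lemma 1 and the Paley--Wiener theorem give
$\Phi\in L^2(0,\infty)$. The covariance of $\zeta_k$ is $\Gamma_k(|t-t'|)/N$,
which is integrable, and Eq.~\eqref{PQ} gives
$\re\hat\Gamma(i\nu)=k^2(\gamma+\re M)/|P|^2$. By Plancherel's theorem the two
inner limits in Eq.~\eqref{below} equal
\begin{equation}\label{integral}
\frac{\kappa |k|^4}{\pi\gamma}\int_{-\infty}^{\infty}
\frac{\gamma+\re M(i\nu)}{|Q(i\nu)|^2}\,d\nu .
\end{equation}
Setting $M=0$ turns $Q(i\nu)$ into
$Q_0=\gamma(\theta G_kk^2-\nu^2)+i\nu(k^2-\nu^2)$. We have $|Q_0|\ge c\nu^2$
uniformly in $\gamma\ge1$: use the real part if $2\nu^2\ge(1+\theta G_k)k^2$,
and the imaginary part otherwise. Since $|Q-Q_0|\le\nu^2k^2/\gamma$, dropping
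$M$ changes Eq.~\eqref{integral} by a factor $1+O(1/\gamma)$. The rational
integral $\int|Q_0|^{-2}d\nu=\pi\gamma/[\kappa|k|^4(\gamma-\kappa)]$ then gives
Eq.~\eqref{below}.

We now turn to the lower bounds, in which the run may be arbitrarily long at
fixed $N$. To cover both regimes at once, consider
\begin{equation}\label{general}
dx_i=u_i\,dt,\qquad du_i=-\nabla U(x_i;t)\,dt-\eta u_i\,dt+\sigma\,dW_i,\qquad
\dot U_k=\kappa_k\langle e^{-ik\cdot x}\rangle .
\end{equation}
As in Ref.~\cite{BLP}, the walkers and the field together form a Markov process.
Let
\[
\Cc_{kl}(t,t')=\big\langle e^{-ik\cdot x(t)+il\cdot x(t')}\big\rangle .
\]
The next lemma is the central step.

\medskip\noindent\textbf{Lemma 2.}
\emph{Fix rapidly decaying $\kappa_k=\kappa_{-k}\ge0$ and any continuous
functions $0\le H_k(t)\le t$. Suppose that, for some $k_*$, the function
$\Delta_{k_*}$ of Eq.~\eqref{dispersion} has a zero $z_*$ with $\re z_*>0$.
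There are $L\ge1$ and $\alpha,A,N_0>0$, depending only on these data, with the
following property. For $N\ge N_0$, $\eta>0$, $\sigma\ge1/N$ and every initial
state, the probability that}
\begin{subequations}\label{calm}
\begin{align}
&\|U(t)\|\le\alpha,\label{calma}\\
&|r_\eta(t-t')\,\Cc_{kl}(t,t')-\delta_{kl}H_k(t-t')|\le\alpha
\qquad(|k|,|l|\le L,\ \ 0\le t-t'\le L)\label{calmb}
\end{align}
\end{subequations}
\emph{hold for all $t,t'\in[0,A\log N]$ is at most $2/3$. The same constants
serve if any of the pairs $\kappa_{\pm k}$ with $|k|>L$ are replaced by
zero.}\medskip

For the proof, run a second copy $(\tilde x,\tilde u,\tilde U)$ from the same
state and with the same noise. Its walkers feel the additional potential
\[
\phi(x;t)=a\,\mathbf 1_{[0,1]}(t)\sum_{|k|=|k_*|}e^{ik\cdot x},\qquad a=N^{-2}.
\]
This adds to each $W_i$ an adapted drift of size at most $Ca/\sigma$ for a unit
time. By Girsanov's theorem the relative entropy of the two path laws is at most
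$CNa^2/\sigma^2\le C/N$. By Pinsker's inequality their total variation distance
tends to zero. It therefore suffices to show that the two copies cannot both
satisfy Eq.~\eqref{calm}. Suppose that they do. The rest of the argument is
deterministic.

Since $|\Delta_k(z)-z|\le\kappa_kk^2/(\re z)^2$, the functions $\Delta_k$ have
only finitely many zeros in total with $\re z\ge\frac12\re z_*$. We can thus
choose $0<\mu<\re z_*$ such that
\begin{equation}\label{line}
|\Delta_k(z)|\ge c|z|\qquad\text{for all $k$ and all $z$ with $\re z=\mu$.}
\end{equation}
Put $|f|_\mu^2=\int_0^\infty|f|^2e^{-2\mu t}dt$. We shall use
\[
|h*f|_\mu\le|f|_\mu\int_0^\infty|h|e^{-\mu t}dt,\qquad
|h*f(t)|\le e^{\mu t}|h|_\mu|f|_\mu,\qquad |\hat f(z_*)|\le C|f|_\mu .
\]
Let $\delta>0$ be small. Choose $L\ge|k_*|$ so that
$\sum_{|k|>L}k^2\kappa_k\le\delta$ and $\int_L^\infty te^{-\mu t}dt\le\delta$.
Set $\alpha=\delta^3/L^2$ and $A=2/\mu$. Define $t_*\le A\log N$ by
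$ae^{\mu t_*}=\delta^2$, and take $N$ so large that $t_*\ge1$ and
$\|\phi\|\le\alpha$. In this proof $C$ is independent of $\delta$ and $L$.

Let $y=\tilde U-U$, let $\xi_i=\tilde x_i-x_i$ be the lifted difference of the
positions, and let $\Xi=\max_i|\xi_i|$. Let $\tau$ be the smaller of $t_*$ and
the first time at which $\Xi=\delta$. Redefine $y$, $\phi$ and $\Xi$ to be zero
after $\tau$, and put
\[
Y=a+\sum_k|k|\,|y_k|_\mu .
\]
The Hessian of $\tilde U+\phi$ is bounded by $2\alpha$. Hence, for $t\le\tau$,
\begin{equation}\label{xi}
\xi_i(t)=-\int_0^tr_\eta(t-t')
\Big[\nabla(y+\phi)\big(x_i(t');t'\big)+O\big(\alpha\,\Xi(t')\big)\Big]dt' .
\end{equation}
Using $r_\eta(t)\le t$ and absorbing the last term, we find
\begin{equation}\label{Xi}
|\Xi|_\mu\le CY,\qquad \Xi(\tau)\le Ce^{\mu\tau}Y .
\end{equation}
Since $|\dot y_k|\le\kappa_k|k|\,\Xi$ before $\tau$, the high modes obey
\begin{equation}\label{high}
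\sum_{|k|>L}|k|\,|y_k|_\mu\le C\delta Y .
\end{equation}
This is the only place where their dynamics is used, which accounts for the last
sentence of the lemma.

For $|k|\le L$ and $t\ne\tau$, define $e_k$ by
\begin{equation}\label{remainder}
\dot y_k+\kappa_kk^2H_k*(y_k+\phi_k)=\kappa_kk^2e_k .
\end{equation}
For $t<\tau$ we expand
$\dot y_k=\kappa_k\langle e^{-ik\cdot x}(e^{-ik\cdot\xi}-1)\rangle$ to first
order and insert Eq.~\eqref{xi}. The leading term is
\[
-\kappa_k\sum_lk\cdot l\int_0^tr_\eta(t-t')\,\Cc_{kl}(t,t')\,
(y_l+\phi_l)(t')\,dt' .
\]
There are five contributions to $e_k$, and each has norm at most $C\delta Y$.
The Taylor remainder is bounded by $\delta\,\Xi$. The last term of
Eq.~\eqref{xi} carries a factor $\alpha$. The modes $|l|>L$ are controlled by
Eq.~\eqref{high}. The lags $t-t'>L$ are controlled by the choice of $L$. For the
remaining modes and lags, Eq.~\eqref{calmb} bounds the cost of replacing
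$r_\eta\Cc_{kl}$ by $\delta_{kl}H_k$.

For $t>\tau$ we have $e_k=H_k*(y_k+\phi_k)$. Lags larger than $L$ again
contribute at most $C\delta Y$ to the norm. The other lags give a function
bounded by $3\alpha L^2$ and supported in $[\tau,\tau+L]$. Altogether,
\begin{equation}\label{ek}
|e_k|_\mu\le C\delta Y+C\delta^3e^{-\mu\tau}.
\end{equation}

Taking account of the jump at $\tau$, the Laplace transform of
Eq.~\eqref{remainder} is
\begin{equation}\label{laplace}
\Delta_k(z)\,\hat y_k(z)=\kappa_kk^2\big[\hat e_k(z)-\hat H_k(z)\hat\phi_k(z)\big]
-y_k(\tau)e^{-z\tau},\qquad \re z>0 .
\end{equation}
We use this identity twice. First, divide by $\Delta_k$ on the line $\re z=\mu$,
and apply Eq.~\eqref{line} and Plancherel's theorem. Summing with weights $|k|$,
and using $\sum_k|k||y_k(\tau)|\le2\alpha$ and Eq.~\eqref{high}, gives
\[
Y\le Ca+C\delta Y+C\delta^3e^{-\mu\tau}.
\]
As $a\le\delta^2e^{-\mu\tau}$, it follows for small $\delta$ that
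$Y\le C\delta^2e^{-\mu\tau}$. Then Eq.~\eqref{Xi} gives
$\Xi(\tau)\le C\delta^2<\delta$. Therefore $\tau=t_*$ and $Y\le Ca$.

Second, evaluate Eq.~\eqref{laplace} at $k=k_*$ and $z=z_*$. The left side
vanishes, because $y_k$ has compact support and so $\hat y_k$ is finite. On the
right, $\kappa_kk^2\hat H_k(z_*)=-z_*$ and
$\hat\phi_k(z_*)=a(1-e^{-z_*})/z_*$. With Eq.~\eqref{ek} we obtain
\[
a\,|1-e^{-z_*}|\le C\delta a .
\]
This is false for small $\delta$, and Lemma 2 is proved.

To pass to time averages we sample a window $J=[t_0,t_0+\ell]$, where
$1\le\ell\le T/2$ and $t_0$ is uniform in $[0,T-\ell]$, independently of the run.
For any $X\ge0$ we have $\E X(t_0)\le2\E_TX$ and
$\E\int_JX\le2\ell\,\E_TX$. Moreover $\|U(t)\|$ is Lipschitz in $t$, with
constant $\sum_kk^2\kappa_k$. If it exceeds a level $\alpha_1$ somewhere in $J$,
then $\int_J\|U\|^2$ is at least a positive constant depending on $\alpha_1$.
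Markov's inequality gives
\begin{equation}\label{window}
\Pr\Big(\sup_J\|U\|>\alpha_1\Big)\le C(\alpha_1)\,\ell\;\E_T\|U\|^2 .
\end{equation}

\medskip\noindent\textbf{Theorem 2.}
\emph{Fix $\gamma>0$ and assume Eq.~\eqref{small}, with
$\theta G_k>(1+|k|/\gamma)^4$ for some $k$. For any $\theta>1$ this holds if
$\gamma$ is large enough. Then, for all large $N$ and all $T\ge C\log N$,}
\begin{equation}\label{above}
\E_T\|\epsilon\|^2\ge\frac{c}{\log N}.
\end{equation}

In the same regime Eq.~\eqref{overdamped} predicts $O(1/N)$. For the proof, take
$L,\alpha,A$ from Lemma 2, with $U=\epsilon$, $\eta=\gamma$ and
$H_k=r_\gamma\Gamma_k$. Lemma 1 supplies the zero $z_*$. Suppose that
Eq.~\eqref{above} fails, with $c\le1$. Integrating the velocity equation shows
that $\E_T\langle|v|\rangle\le C$. Hence there is a constant $V$ such that
$\langle|v(t_0)|\rangle\le V$ with probability at least $0.95$.

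Let $\ell=L_1+A\log N$. The constants $L_1$ and $\alpha_1\le\min(\alpha,1)$ are
chosen below. If $c$ is then taken small enough, Eq.~\eqref{window} gives
$\sup_J\|\epsilon\|\le\alpha_1$ with probability at least $0.95$. We claim that,
up to probability $o(1)$, these two events imply Eq.~\eqref{calmb} on
$[t_0+L_1,t_0+\ell]$. By the Markov property at $t_0+L_1$, this contradicts
Lemma 2.

The noise received after $t_0$ contributes an independent Ornstein--Uhlenbeck
process to each velocity. Its supremum over a unit interval has bounded second
moment. We apply Chebyshev's inequality to the average of these suprema on each
of $O(\log N)$ intervals. On the two events, and up to probability $o(1)$, this
gives $\langle|v|\rangle\le V'$ throughout $J$, with $V'$ independent of $L_1$
and $\alpha_1$. Thus $\Cc_{kl}$ is Lipschitz in each time, with constant $LV'$.
It is enough to prove $|\Cc_{kl}-\delta_{kl}\Gamma_k|\le\alpha/(2L)$ on a net of
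fixed mesh, which contains $O(\log N)$ pairs $(t,t')$.

For such a pair put $t_1=t'-L_1$. Let $Z_i$ be the displacement of a free walker
started at rest at time $t_1$ and driven by $W_i$. At both times $t$ and $t'$,
\[
\langle|s-p-Z|\rangle\le\frac{V'e^{-\gamma L_1}+\alpha_1(L_1+L)}{\gamma},
\qquad p_i=s_i(t_1)+\frac{v_i(t_1)}{\gamma}.
\]
Replace $s$ by $p+Z$ in $\Cc_{kl}$. Given the state at $t_1$, the result is an
average of $N$ independent variables of modulus one, with mean
\[
\langle e^{i(l-k)\cdot p}\rangle\;\E\,e^{-ik\cdot Z_1(t)+il\cdot Z_1(t')} .
\]
As $L_1\to\infty$, the variance of $Z_1(t')$ diverges, while $Z_1(t)-Z_1(t')$
converges to the equilibrium displacement. So the mean tends to
$\delta_{kl}\Gamma_k(t-t')$, uniformly in $p$ and in $t-t'\le L$. We fix $L_1$
large and then $\alpha_1$ small. Any fixed deviation from the mean has
probability $O(1/N)$ at each point of the net. This proves the claim and
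Theorem 2.

We can now address the setting of Refs.~\cite{Raiteri,BLP}, in which walkers are
added while the hills stay the same. The following is our main result.

\medskip\noindent\textbf{Theorem 3.}
\emph{Fix any $\gamma>0$ and a kernel with $g_k>0$ for all $k$. There is a $K_0$
such that the following holds for this kernel, and for each of its truncations
to $|k|\le K$ with $K\ge K_0$. For all large $N$ and all $T\ge1$,}
\begin{equation}\label{twothirds}
\E_T\|\epsilon\|^2\ge cN^{2/3}.
\end{equation}
\emph{If $d=1$ and $n\ge1$ satisfies $\sum_{|k|>n}\sqrt{g_k}\le N^{-1/6}$, then}
\begin{equation}\label{ratio}
\sup_{k:\,g_k>0}\frac{\E_T|\epsilon_k|^2}{\gamma g_k/k^2}\ge\frac{cN}{n}.
\end{equation}
\emph{In particular, for a truncated kernel in $d=1$, with $c$ depending on $K$,}
\begin{equation}\label{linear}
\E_T\|\epsilon\|_2^2\ge cN .
\end{equation}

The right side of Eq.~\eqref{linear} has the order that Eq.~\eqref{overdamped}
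assigns to a single walker depositing $N$ times faster.

For the proof, let $\omega=N^{1/3}$, use $\omega t$ as time, and put $x=s$,
$u=v/\omega$ and $U=\epsilon/\omega^2$. We obtain Eq.~\eqref{general} with
\[
\kappa_k=g_k,\qquad \eta=\gamma/\omega,\qquad \sigma^2=2\gamma/N .
\]
The run now has length $T'=\omega T\ge\gamma/\eta$, and $\E_T$ still denotes the
average over the whole run. We apply Lemma 2 with $H_k(t)=t$, the response of
walkers at rest without friction. Then $\Delta_k=z+g_kk^2/z^2$, which vanishes at
$(g_kk^2)^{1/3}e^{\pm i\pi/3}$. We set $K_0=2L$.

The first step is to show that an accurate run must keep its walkers far above
the thermal speed. Let $h=\langle|u|^2/(1+|u|^2)\rangle$. We claim that there is
an $h_0>0$ such that, for large $N$,
\begin{equation}\label{hot}
\E_T\|U\|^2\le\eta\quad\Longrightarrow\quad\E_Th\ge h_0 .
\end{equation}
Take $\ell=A\log N+1$, a small $\alpha_1>0$, and $h_0=\alpha_1^2/40$. Suppose that
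$\E_T\|U\|^2\le\eta$ and $\E_Th<h_0$. The three quantities
\[
\sup_J\|U\|,\qquad \int_J\|U\|\,dt,\qquad
\sigma\big\langle\sup_J|W(t)-W(t_0)|\big\rangle
\]
are at most $\alpha_1$ with probability $1-o(1)$. This follows from
Eq.~\eqref{window}, from $\ell\sqrt\eta\to0$, and from $\sigma\sqrt\ell\to0$.
Also $2h(t_0)\le\alpha_1^2$ with probability at least $0.9$. On these events the
velocity equation gives
\[
\big\langle\min(1,\sup_J|u|)\big\rangle\le\sqrt{2h(t_0)}+3\alpha_1\le4\alpha_1 .
\]
Hence $\langle|e^{il\cdot x(t)}-e^{il\cdot x(t')}|\rangle\le8L^2\alpha_1$ for
$|l|\le2L$ and for times in $J$ with $|t-t'|\le L$. It follows that
$\Cc_{kl}(t,t')$ is within $8L^2\alpha_1$ of $\rho_{k-l}(t)$, where
$\rho_j=\langle e^{-ij\cdot x}\rangle$ and $\rho_0=1$. For $0<|j|\le2L$, the
identity $U_j(t+1)-U_j(t)=g_j\int_t^{t+1}\rho_j$ yields
\[
|\rho_j(t)|\le2\alpha_1/g_j+8L^2\alpha_1 .
\]
Finally $r_\eta(t)\to t$ uniformly on $[0,L]$. For small $\alpha_1$,
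Eq.~\eqref{calm} therefore holds on $[t_0,t_0+A\log N]$ with probability at least
$0.9-o(1)$. This contradicts Lemma 2 and proves Eq.~\eqref{hot}.

The second step is that only the error can sustain this motion against friction.
Apply It\^o's formula to $\langle|u|^2\rangle$, and use
$2|u\cdot\nabla U|\le\eta|u|^2+\|U\|^2/\eta$. This gives
\[
\E_Th\le\E_T\langle|u|^2\rangle\le\frac{\E_T\|U\|^2}{\eta^2}
+\frac{\sigma^2d}{\eta}+\frac{\E\langle|u(0)|^2\rangle}{\eta T'} .
\]
The last two terms are $O(\omega^{-2})$. Whether or not the hypothesis of
Eq.~\eqref{hot} holds, we conclude that $\E_T\|U\|^2\ge h_0\eta^2/2$ for large
$N$. Multiplying by $\omega^4$ proves Eq.~\eqref{twothirds}.

In one dimension we can do better, because the work done on the walkers can be
bounded quadratically in the field. Write the left side of Eq.~\eqref{ratio} as
$mN$. Then
\begin{equation}\label{modes}
k^2\,\E_T|U_k|^2\le m\eta g_k,\qquad
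\E_T\|U\|^2\le m\eta\Big(\sum_k|k|\sqrt{g_k}\Big)^2 .
\end{equation}
We may assume that the last expression is at most $\eta$, since otherwise
$m\ge c$ already. So $\E_Th\ge h_0$. The function $\frac12\log(1+u^2)$ is
nonnegative, has derivative $\re(u+i)^{-1}$, and has second derivative at most
one. It\^o's formula for its average over the walkers gives
\begin{equation}\label{work}
\eta h_0\le\sum_k|k|\,\E_T|U_k\chi_k|+o(\eta),\qquad
\chi_k=\Big\langle\frac{e^{ikx}}{u+i}\Big\rangle,\qquad|\chi_k|\le1 .
\end{equation}

For $g_k>0$ let $f_k=\bar U_k/g_k$, so that $\dot f_k=\langle e^{ikx}\rangle$,
and let $q_k=\chi_k-ikf_k$. The identity $iku/(u+i)=ik+k/(u+i)$ implies
\[
dq_k=(k\chi_k+B_k)\,dt+d\mathcal M_k,\qquad|B_k|\le\|U\|+\eta+\sigma^2,
\]
where $\mathcal M_k$ is a martingale whose quadratic variation grows at rate at
most $\sigma^2$. From It\^o's formula for $|q_k|^2$, for either sign of $k$,
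\[
2|k|\,\E_T|\chi_k|^2\le2k^2\,\E_T|f_k\chi_k|+2\,\E_T|q_kB_k|+\sigma^2
+\frac{\E|q_k(0)|^2+\E|q_k(T')|^2}{T'} .
\]
Because $|\dot f_k|\le1$, we have $|f_k|^2\le2+2\int_0^{T'}|f_k|^2dt$ at both
endpoints. The last term is therefore at most $Ck^2(\eta+\E_T|f_k|^2)$. Using
$\E_T|B_k|^2\le C\eta$, Young's inequality and Eq.~\eqref{modes}, we get
\begin{equation}\label{chi}
\E_T|\chi_k|^2\le C\big(k^2\,\E_T|f_k|^2+|k|\eta\big)
\le C\eta\Big(\frac m{g_k}+|k|\Big).
\end{equation}

We now apply the Cauchy--Schwarz inequality in Eq.~\eqref{work}, with
Eq.~\eqref{chi} for $|k|\le n$ and with $|\chi_k|\le1$ for $|k|>n$. Since
$N^{-1/6}=\sqrt{\eta/\gamma}$, the result is
\[
h_0\le C\big(nm+\sqrt m\big)+o(1).
\]
Thus $m\ge c/n$, which is Eq.~\eqref{ratio}. Taking $n=K$ gives
Eq.~\eqref{linear} and completes the proof of Theorem 3.

It is useful to spell out these results for untruncated Gaussian hills. One can
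then take $n=O(\sqrt{\log N})$. In $d=1$ some mode therefore exceeds its
predicted mean square by a factor $cN/\sqrt{\log N}$. The bounds also pass to the
mean square error in any dimension. Suppose that $|F_k|\le Ce^{-ck^2}$, which
holds if $F$ is an integrable superposition of hills, as in Ref.~\cite{BLP}.
Since $|\epsilon_k|\le|F_k|+Ng_kT$, the modes with $|k|>C\sqrt{\log NT}$
contribute at most $1/N$ to $\|\epsilon\|$. By the Cauchy--Schwarz inequality on
the remaining modes, Eqs.~\eqref{above} and \eqref{twothirds} hold for
$\E_T\|\epsilon\|_2^2$ with an extra factor $(\log NT)^{-2-d/2}$. The constants
now depend on the bound on $F_k$.

In standard units, let hills of height $w$ and width $\delta s$ be added at rate
$1/\tau_G$, on a torus of side $S\gg\delta s$, at inverse temperature $\beta$.
The critical number is
\begin{equation}
N_c\simeq\frac{\gamma\tau_G}{\beta w}
\Big(\frac{S}{\sqrt{2\pi}\,\delta s}\Big)^d .
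\end{equation}
It is reached when the walkers together raise the mean level of the bias by
$1/\beta$ in one velocity relaxation time. For example, $d=1$,
$\gamma\tau_G=10$, $\beta w=0.5$ and $\delta s/S=0.05$ give $N_c\approx160$.

Two extensions need no new argument. First, the initial velocities enter the
proofs of Theorems 2 and 3 only through terms of order $1/T$. Their bounds
therefore hold in any stationary state with finite mean kinetic energy.

Second, they hold in the box $[0,\pi]^d$ with specular reflection and the
mirrored radial hills of Ref.~\cite{BLP}, with $F$ extended evenly and $N$
replaced by $2^dN$. Unfolding the box gives Eq.~\eqref{model}, with each walker
accompanied by its mirror images. The potential $\phi$ respects this symmetry,
and the deterministic estimates are unchanged. Chebyshev's inequality is applied
to the $N$ independent groups of images.

In conclusion, the independence of the error from the number of walkers is
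special to the strictly overdamped model. At any finite friction, and for the
kernels of Theorem 3, the error grows without bound as walkers are added. For
small hills and strong friction, the corrected variance of Eq.~\eqref{below}
diverges at the same $N_c$ at which the lower bound of Eq.~\eqref{above} sets in.
We have not proved matching upper bounds for long runs. In particular, Theorem 1
does not exclude large errors below $N_c$ from other initial states or at much
later times. Whether Eq.~\eqref{linear} holds for untruncated Gaussians, or for
$d>1$, also remains open.

\end{document}
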